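\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,total={6.5in,8.9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ker}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{The Minimax Rate of Forecasting with Polynomial Kernel Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent factor can drive a large panel without moving its mean. It may act only on correlations, or on interactions among $k$ series at a time. Kernel factor methods aim to capture such effects, which raises two questions: (1) how long must the sample be, and (2) do existing methods work at that length? We study the model in which the monomials of degree at most $k$ in $N$ predictors load on a fixed number of bounded factors. We assume weak cross-sectional dependence given the factors, finite moments, a bounded target and $T$ serially independent observations. When the best forecast is linear in the conditional cumulants, with strength $\lambda\in[1,N]$, the minimax excess risk has exact order
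\[
\min\bigl\{1,\ \lambda^{-1}\bigl(1+\sqrt{N^k/T}\,\bigr)\bigr\}.
\]
This holds for every $k\ge3$, and for $k=2$ when $T\ge\sqrt N$. A new three-pass kernel filter attains the rate in polynomial time, whatever the strength of the irrelevant factors. For $k\ge3$, uniformly consistent forecasts of Lipschitz functions of pervasive factors exist if and only if $T/N^{k-2}\to\infty$. The existing kernel three-pass filter, with a Gaussian kernel of non-random squared bandwidth $O(N)$, can have no predictive power as long as $T=o(N^{k-1})$.
\end{abstract}

\section{Introduction}

Forecasters often summarize a large panel by a few latent factors. In the diffusion index approach of Stock and Watson (2002), these factors shift the means of the predictors and are estimated by principal components. Kelly and Pruitt (2015) use proxies to extract only the factors that matter for the target. Bai and Ng (2008) and Fan, Xue and Yao (2017) allow the target to depend on the factors nonlinearly.

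The state of the economy can also show itself in the dispersion of the predictors, in their correlations, or in their joint asymmetries. The quantile factors of Chen, Dolado and Gonzalo (2021) describe effects on marginal distributions. Kernel methods can in principle reach joint effects as well. They transform the $N$ predictors into $M\gg N$ features and look for a linear factor structure among the features. Kutateladze (2022) does this with principal components, and Jat and Padha (2024) do it with the three-pass regression filter. Carriero, Huber and Pettenuzzo (2026) give recent evidence of forecasting gains from a factor-based kernel.

Jat and Padha obtain a squared forecast error of order $1/M+1/T$. They assume that the factors are pervasive among the $M$ features and that the errors of the features are weakly dependent. Section 2 shows that the second condition fails for quadratic features of the simplest factor model. What can be achieved under conditions that ordinary panels satisfy is therefore left open.

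We settle this for polynomial features of degree $k$, where $M$ is of order $N^k$. We keep the factor structure on the features and measure the strength $\lambda$ of a factor by how far it moves the cumulants of the panel. Under the assumptions of Section 3, which include serial independence and a fixed number of factors, we obtain three results.
\begin{enumerate}
\item The minimax excess risk for linear targets is of order $\min\{1,\lambda^{-1}(1+\sqrt{M/T})\}$, with no logarithmic gap. For $k=2$ we require $T\ge\sqrt N$. The number of features thus enters as a cost, and the strength is at most of order $N$.
\item For $k\ge3$, pervasive factors can be exploited uniformly over the model exactly when $T/N^{k-2}\to\infty$. This remains true for Lipschitz nonlinear targets. The threshold is smaller than the number of unknown loadings by a factor $N^2$.
\item The usual Gaussian kernel forecasts, with non-random squared bandwidth $O(N)$, fail in the worst case whenever $T=o(N^{k-1})$. No choice of proxies repairs this.
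\end{enumerate}

The closest earlier results concern clustering and hidden non-Gaussian directions. For two Gaussian classes whose means are at squared distance $\lambda$, consistent recovery requires $\lambda\to\infty$ and $\lambda^2T/N\to\infty$; see Ndaoud (2022). Abbe, Fan and Wang (2022) treat feature spaces, under conditions on the noise of the features. Kammoun and Couillet (2023) study kernel clustering of Gaussian classes that differ in covariance. Dudeja and Hsu (2024) and Sz\'ekely et al.\ (2024) study higher cumulants concentrated in one hidden direction. Ghorbani et al.\ (2021) determine which polynomial degrees kernel ridge regression learns from isotropic data. Here the cumulant loadings are unstructured and the conditional laws are unknown. Moreover, irrelevant factors of lower order may swamp the relevant ones in the feature space.

Several of our tools are borrowed. Scaling inner products by $\sqrt N$ appears in Cheng and Singer (2013). Similarities to reference observations are used as regressors by Balcan, Blum and Srebro (2008). Ranking components by their resistance to noise goes back to Green et al.\ (1988), and comparing two perturbed copies of an observation is the basis of contrastive learning (HaoChen et al., 2021). Wick products are classical (Avram and Taqqu, 1987), and Liu and Li (2022) use such polynomials in clustering. The main new steps are Lemmas \ref{l:noise} and \ref{l:cum}. The first shows that artificial noise exposes all the idiosyncratic variation of a polynomial. The second constructs polynomials that read the conditional cumulants off a single cross section with bounded error.

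Section 2 introduces cumulant factors and our kernel. Section 3 gives the model and the estimator. Section 4 states the main theorems, Section 5 treats competing methods, and Section 6 concludes. All proofs are in the appendix.

\subsection*{Definitions and notations}

The predictors at date $t$ are $x_t\in\R^N$, the factors are $F_t\in\R^K$, and the target is $y_{t+h}$. We fix integers $k\ge2$ and $K\ge2$, and set $M=N^k$. For vectors and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and norm. The contraction of a tensor $A$ with a tensor $B$ along the last indices of $A$ is $A[B]$. The operator norm is $\|\cdot\|_\op$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

The letters $c$ and $C$ denote positive constants that depend only on $k$, $K$ and the constants in the assumptions. A constant $C_q$ may also depend on $q$. Throughout, $N$ exceeds a constant of the first kind.

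\section{Kernel Method}

A polynomial kernel of degree $k$ uses the entries of $x_t,x_t^{\otimes2},\dots,x_t^{\otimes k}$ as features. Their errors are strongly dependent even when the original errors are independent. To see this, take $x_{it}=f_t+e_{it}$ with independent standard normal $e_{it}$. The errors of $x_{it}x_{jt}$ and $x_{it}x_{lt}$ have covariance $\E f_t^2$. There are of order $N^3$ such pairs and only of order $N^2$ features. The summability condition in Assumption 3 of Jat and Padha (2024) therefore fails.

The dependence arises because a monomial contains lower-order errors multiplied by large common terms. Wick products remove these terms. Let $\kappa_j(f)$ be the $j$th cumulant tensor of $x_t$ given $F_t=f$. The symmetric tensors $W_j=W_j(x;f)$ are defined by the formal power series
\begin{equation}\label{e:wick}
\exp\Bigl\{\xi'x-\sum_{j\ge1}\frac{\langle\kappa_j(f),\xi^{\otimes j}\rangle}{j!}\Bigr\}
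=\sum_{j\ge0}\frac{\langle W_j,\xi^{\otimes j}\rangle}{j!}.
\end{equation}
Thus $W_0=1$, $W_1=x-\kappa_1$ and $W_2=W_1^{\otimes2}-\kappa_2$. We impose weak dependence on the $W_j$, and we measure factor strength through the $\kappa_j$.

Here is a factor that appears only at order $k$. Let $d=\lfloor N/k\rfloor$. Take independent $N(0,I_d)$ vectors $u^1_t,\dots,u^{k-1}_t,e_t$ and an independent fair sign $s_t$. For a tensor $G\in(\R^d)^{\otimes k}$ and $0<\rho\le1$, set
\begin{equation}\label{e:example}
x_t=(v_t,u_t^1,\dots,u_t^{k-1}),\qquad
v_t=s_t\,\rho\,d^{-(k-1)/2}\,G[u_t^1\otimes\dots\otimes u_t^{k-1}]+e_t,
\end{equation}
padded with zeros to length $N$. The sign $s_t$ affects no moment of order below $k$. It reverses the direction of an interaction among the $k$ groups of series.

The kernel we use is
\begin{equation}\label{e:kernel}
\Ker(w,z)=\sum_{j=1}^k\Bigl(\frac{w'z}{\sqrt N}\Bigr)^j=\langle\varphi(w),\varphi(z)\rangle,
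\qquad \varphi(w)=\bigl(N^{-j/4}w^{\otimes j}\bigr)_{j=1}^k .
\end{equation}
Once the mean factors are removed, $\Ker$ is of order one at two different dates. It is of order $N^{k/2}$ when the dates coincide. Our estimator never evaluates it at coinciding dates.

\section{The Estimator}

We first state the model. It is the factor structure of Jat and Padha (2024) for polynomial features, with errors that have conditional mean zero.

\begin{asu}\label{a:dgp} (Data Generating Process). For $j=1,\dots,k$,
\[
\E[x_t^{\otimes j}\mid F_t]=\Phi_jF_t,\qquad y_{t+h}=m(F_t)+\eta_{t+h},\qquad \E[\eta_{t+h}\mid x_t,F_t]=0,
\]
where the $\Phi_j$ are non-random linear maps. The first coordinate of $F_t$ is $1$, and $\E F_tF_t'=I_K$. For a constant $R$, $\|F_t\|\le R$ and $\|\Phi_1\|_\op^2\le RN$. Finally, $|y_{t+h}|\le1$.
\end{asu}

The loadings may be strong, weak or zero. Relevant and irrelevant loadings need not be orthogonal.

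Let $n=\min\{\lfloor T/4\rfloor,M\}$, and choose four disjoint blocks $B_1,\dots,B_4$ of $n$ dates each. Table \ref{tab} describes the filter.

\begin{table}[h]
\centering
\begin{tabular}{p{0.9cm}p{13.3cm}}
\hline
Pass & Description\\
\hline
1. & Let the $N\times K$ matrix $U$ hold $K$ leading orthonormal eigenvectors of $\sum_{t\in B_1}x_tx_t'$, and put $Q=I_N-UU'$. At each date outside $B_1$, draw independent $N(0,I_N)$ vectors $\zeta_t,\zeta_t^*$. Form $\tilde x_t=Qx_t+\zeta_t$ and $\tilde x_t^*=Qx_t+\zeta_t^*$.\\[1mm]
2. & Let $\psi(w)=n^{-1/2}(\Ker(w,\tilde x_i))_{i\in B_2}$. Solve the eigenproblem \eqref{e:pencil} to obtain $\hat A$. The estimated factors $\hat F_t\in\R^{2K}$ stack $N^{-1/2}U'x_t$ and $\hat A'\psi(\tilde x_t)$.\\[1mm]
3. & On $B_4$, regress $y_{t+h}$ on a constant and $\hat F_t$. Truncate the resulting forecast to $[-1,1]$.\\
\hline
\end{tabular}
\caption{The filter}\label{tab}
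\end{table}

For the second pass, write $\psi_t=\psi(\tilde x_t)$ and $\psi_t^*=\psi(\tilde x_t^*)$, and define
\[
\hat S=\frac1n\sum_{t\in B_3}\psi_t\psi_t'+\frac{I_n}n,\qquad
\hat D=\frac1{2n}\sum_{t\in B_3}(\psi_t-\psi_t^*)(\psi_t-\psi_t^*)'+\frac{I_n}n .
\]
The columns of the $n\times K$ matrix $\hat A$ solve
\begin{equation}\label{e:pencil}
\hat Sa=\omega\hat Da
\end{equation}
for the $K$ largest eigenvalues $\omega$, normalized by $\hat A'\hat S\hat A=I_K$. The whole computation takes $O(T^2N+T^3)$ operations, and its only tuning inputs are $k$ and $K$.

Ordinary kernel principal components would rank directions by $\hat S$ alone. Many idiosyncratic polynomials can outrank a factor on that criterion. A polynomial that measures a factor, however, barely changes when the artificial noise is redrawn, while an idiosyncratic polynomial changes substantially. Equation \eqref{e:pencil} uses this difference to separate them.

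\begin{asu}\label{a:dep} (Cross-Sectional Dependence). For every $q\ge2$ there is a constant $R_q$ such that, for all values $f$ of $F_t$, all $1\le j\le k$ and all tensors $A$ of order $j$,
\[
\E\bigl[\,|\langle A,W_j(x_t;f)\rangle|^q\mid F_t=f\bigr]^{1/q}\le R_q\|A\|.
\]
\end{asu}

For $j=1$ and $q=2$, this is the bounded eigenvalue condition of Chamberlain and Rothschild (1983), imposed conditionally. By Lemma \ref{l:examples}, it holds for bounded linear mixtures of independent shocks with bounded moments. It also holds for nonlinear transformations of Gaussian shocks whose Jacobian has bounded moments.

Assumptions \ref{a:dep} and \ref{a:dgp} therefore allow switching among finitely many such laws. They also allow $x_t=b(g_t)+B(g_t)\varepsilon_t$, with $b$ and $B$ polynomial in a bounded state $g_t$ and $\|B(g_t)\|_\op$ bounded. In that case $F_t$ collects orthonormalized monomials of $g_t$. Mean, volatility and correlation factors may all be present at once.

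\begin{asu}\label{a:iid} (Sampling). The triples $(x_t,F_t,y_{t+h})$ are independent and identically distributed over $t$.
\end{asu}

Remark \ref{r:mix} allows serial dependence at the cost of a logarithm. For a scalar $\theta_0$ and tensors $\theta_j$ of order $j$, put
\[
m_\theta(f)=\theta_0+\sum_{j=1}^k\langle\theta_j,\kappa_j(f)\rangle,\qquad \|\theta\|^2=\sum_{j=1}^k\|\theta_j\|^2 .
\]

\begin{asu}\label{a:str} (Strength of the Relevant Factors). For some $\lambda\in[1,N]$, we have $m=m_\theta$ with $\|\theta\|^2\le1/\lambda$.
\end{asu}

If $x_t=\Lambda f_t+e_t$ and $m(F_t)=f_t$, we can take $\theta_1=\Lambda/\|\Lambda\|^2$. Then $\lambda=\|\Lambda\|^2$, the usual measure of strength. The pervasive case is $\lambda=N$. Lemma \ref{l:noise} shows that $\|\kappa_j\|^2\le CN$ at every order. Hence $\Var m_\theta(F_t)\le CN\|\theta\|^2$, and a target of non-vanishing variance cannot have strength of larger order than $N$.

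\section{Theoretical Results}

All errors below are evaluated at a date $t$ outside the estimation sample. The excess risk of a forecast is
\[
\mathcal R(\hat y)=\E\{\hat y_{t+h}-m(F_t)\}^2 .
\]
Let $\mathcal P(\lambda)$ be the class of processes that satisfy Assumptions \ref{a:dgp}--\ref{a:str} with given constants. Define
\[
\delta_{MT}=1+\sqrt{M/T}.
\]

\begin{theorem}\label{t:factor}
Let Assumptions \ref{a:dgp}--\ref{a:iid} hold, and let $T\ge\sqrt N$. There is an event $\Omega$, determined by the first three blocks and their artificial noise, with $\Prob(\Omega^c)\le C/n$ and the following property. For every $\theta$ there are $\gamma_0\in\R$ and $\gamma\in\R^{2K}$, determined by the same data, such that
\[
\E\bigl[1_\Omega\{m_\theta(F_t)-\gamma_0-\gamma'\hat F_t\}^2\bigr]\le C\|\theta\|^2\delta_{MT}.
\]
Moreover, $\E[1_\Omega\|\gamma\|^2]\le C\|\theta\|^2(N+\delta_{MT})$ and $\E[1_\Omega\|\hat F_t\|^2]\le C$.
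\end{theorem}

A fixed number of estimated factors thus approximately spans every sufficiently strong linear function of the cumulants. The forecast inherits this accuracy.

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:dgp}--\ref{a:str} hold, and let $T\ge\sqrt N$. The forecast of Table \ref{tab} satisfies
\[
\mathcal R(\hat y)\le C\min\{1,\delta_{MT}/\lambda\}.
\]
\end{theorem}

The next result shows that no procedure does better, whatever its computational cost.

\begin{theorem}\label{t:lower}
Suppose that $R$ and the $R_q$ exceed values depending only on $k$, $K$ and $q$. For all $T\ge1$ and $\lambda\in[1,N]$,
\[
\inf_{\hat y}\sup_{\mathcal P(\lambda)}\mathcal R(\hat y)\ge c\min\{1,\delta_{MT}/\lambda\}.
\]
This holds even if the factors are observed throughout the estimation sample. Consequently, the minimax risk is of exact order $\min\{1,\delta_{MT}/\lambda\}$ when $k\ge3$, and when $k=2$ and $T\ge\sqrt N$.
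\end{theorem}

In these cases, uniform consistency is possible if and only if $\lambda\to\infty$ and $\lambda^2T/M\to\infty$.

\begin{remark}
The true factors are the best proxies one could hope for, and the lower bound allows them. Our first two passes use no proxies. Supervised extraction of the factors therefore cannot improve the worst-case rate in this model. It may still improve constants. Special structure, such as a factor that acts only on marginal distributions, can also make a particular problem easier.
\end{remark}

We now let the target be nonlinear in pervasive factors. Let $\mathcal P_{\rm Lip}$ be the class satisfying Assumptions \ref{a:dgp}--\ref{a:iid} and
\[
|m(f)-m(\bar f)|^2\le\frac1N\sum_{j=1}^k\|\kappa_j(f)-\kappa_j(\bar f)\|^2\quad\text{for all values } f,\bar f\text{ of }F_t.
\]
Modify the third pass as follows. Divide $\R^{2K}$ into cubes of side $n^{-1/(4K+2)}$. Forecast by the average target over the dates in $B_4$ whose estimated factors lie in the same cube as $\hat F_t$. If there are no such dates, forecast zero.

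\begin{theorem}\label{t:lip}
On $\mathcal P_{\rm Lip}$, for $T\ge\sqrt N$, this forecast satisfies
\[
\mathcal R(\hat y)\le C\Bigl(\frac1N+\sqrt{\frac{N^{k-2}}T}+n^{-1/(2K+1)}\Bigr).
\]
Let $k\ge3$ and $N\to\infty$, with constants as in Theorem \ref{t:lower}. The minimax risk over $\mathcal P_{\rm Lip}$ tends to zero if and only if $T/N^{k-2}\to\infty$.
\end{theorem}

When $T$ and $N$ are comparable, as in quarterly macroeconomic panels, pervasive mean and covariance factors can therefore be used consistently. Unrestricted factors of third or higher order cannot.

\begin{remark}\label{r:mix}
Suppose instead that the triples are strictly stationary with $\beta$-mixing coefficients $\beta(L)$. Keep every $L$th date, and forecast at least $L$ periods after the last date used. The joint law of the $4n+1$ triples involved is within $4n\beta(L)$ of the product law in total variation. The loss is at most $4$. The upper bounds of Theorems \ref{t:upper} and \ref{t:lip} therefore hold with $\lfloor T/L\rfloor$ in place of $T$, plus $16n\beta(L)$. Under geometric mixing it suffices to take $L$ of order $\log T$.
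\end{remark}

\section{Competing Methods}

Call a forecast a \emph{standard Gaussian kernel forecast} if it has the form
\[
\hat m(x)=\alpha_0+\sum_{t=1}^T\alpha_t\exp\{-\|x-x_t\|^2/(2\sigma^2)\},\qquad \sum_{t=1}^T\alpha_t=0,
\]
and the sample variance of its fitted values is at most that of the target. The coefficients may depend on the data in any way.

The filter of Jat and Padha (2024) is of this type for every choice of proxies, since its demeaned fitted values are a projection of the demeaned target. So are regression on centered kernel principal components and kernel ridge regression with an intercept.

\begin{theorem}\label{t:standard}
Let the constants be as in Theorem \ref{t:lower}. Let $N\to\infty$ and $T=o(N^{k-1})$, and let $\sigma^2=O(N)$ be non-random. There are processes in $\mathcal P(N)$ with $\Var m(F_t)\ge1/(4k)$ for which the following holds. With probability tending to one, every standard Gaussian kernel forecast has excess risk, conditional on the sample, of at least $(1-o(1))\Var m(F_t)$.
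\end{theorem}

For $k\ge3$ and $N^{k-2}\ll T\ll N^{k-1}$, these forecasts do no better asymptotically than the unconditional mean, while the filter of Table \ref{tab} is consistent. For $k=2$, the same contrast holds when $\sqrt N\le T\ll N$.

\section{Conclusion}

Under the stated assumptions, polynomial features make higher-order factors accessible, at a cost in sample length that we have determined up to constants. For pervasive factors of order $k\ge3$, the threshold is $N^{k-2}$. Standard Gaussian kernel forecasts with the bandwidths considered here need at least $N$ times as much data in the worst case. We have not treated a growing number of factors, or the case $k=2$ with $T<\sqrt N$. The performance of the filter on economic data also remains to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{Annals of Statistics} 50.

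Avram, F. and Taqqu, M. (1987). Noncentral limit theorems and Appell polynomials. \emph{Annals of Probability} 15.

Bai, J. and Ng, S. (2008). Forecasting economic time series using targeted predictors. \emph{Journal of Econometrics} 146.

Balcan, M.-F., Blum, A. and Srebro, N. (2008). A theory of learning with similarity functions. \emph{Machine Learning} 72.

Carriero, A., Huber, F. and Pettenuzzo, D. (2026). Double descent and benign overfitting in macroeconomic forecasting. arXiv:2605.15358.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51.

Chen, L., Dolado, J. and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} 89.

Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. \emph{Random Matrices: Theory and Applications} 2.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Annals of Statistics} 52.

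Fan, J., Xue, L. and Yao, J. (2017). Sufficient forecasting using factor models. \emph{Journal of Econometrics} 201.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics} 49.

Green, A., Berman, M., Switzer, P. and Craig, M. (1988). A transformation for ordering multispectral data in terms of image quality with implications for noise removal. \emph{IEEE Transactions on Geoscience and Remote Sensing} 26.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

HaoChen, J., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}.

Jat, R. and Padha, D. (2024). Kernel three pass regression filter. arXiv:2405.07292.

Kammoun, A. and Couillet, R. (2023). Covariance discriminative power of kernel clustering methods. \emph{Electronic Journal of Statistics} 17.

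Kelly, B. and Pruitt, S. (2015). The three-pass regression filter: A new approach to forecasting using many predictors. \emph{Journal of Econometrics} 186.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}.

Kutateladze, V. (2022). The kernel trick for nonlinear factor modeling. \emph{International Journal of Forecasting} 38.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics} 50.

Stock, J. and Watson, M. (2002). Macroeconomic forecasting using diffusion indexes. \emph{Journal of Business and Economic Statistics} 20.

Sz\'ekely, E., Bardone, L., Gerace, F. and Goldt, S. (2024). Learning from higher-order correlations, efficiently: Hypothesis tests, random features, and neural networks. \emph{NeurIPS}.

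Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices}.
\par\endgroup

\appendix
\section{Technical Appendix}

\subsection{Auxiliary Lemmas}

We omit the date when it is not needed. Taking expectations and derivatives in \eqref{e:wick} gives, for $j\ge1$ and symmetric $A$,
\begin{equation}\label{e:ids}
\E[W_j\mid F]=0,\qquad \E[W_1\otimes W_j\mid F]=\kappa_{j+1},\qquad \nabla_x\langle A,W_j\rangle=jA[W_{j-1}].
\end{equation}
Apply Minkowski's inequality in $L^{q/2}$ to a sum of squared coordinates. This extends the bound of Assumption \ref{a:dep} to tensors $A$ of any order at least $j$:
\begin{equation}\label{e:vec}
\E\bigl[\|A[W_j]\|^q\mid F\bigr]^{1/q}\le R_q\|A\|.
\end{equation}

\begin{lem}\label{l:examples}
Assumption \ref{a:dep} holds if, given $F=f$ and with bounds uniform in $f$ and $N$, one of the following is true.
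\begin{enumerate}
\item $x=b+B\varepsilon$, where $\|B\|_\op$ is bounded and the $\varepsilon_i$ are independent with bounded moments of each order.
\item $x=\Psi(\varepsilon)$, where $\varepsilon$ is standard Gaussian, $\Psi$ is continuously differentiable, and $\|\nabla\Psi(\varepsilon)\|_\op$ has bounded moments of each order.
\end{enumerate}
\end{lem}

\pf We may take $A$ symmetric. Put $Y=\langle A,W_j\rangle$ and use induction on $j$, starting from $W_0=1$.

Item 1. Since $W_j(x)=B^{\otimes j}W_j(\varepsilon)$, we may assume $x=\varepsilon$. Let $\E_i$ integrate out $\varepsilon_i$, and let $\mathbf e_i$ be the $i$th basis vector. The series \eqref{e:wick} factors over coordinates, so
\[
Y-\E_iY=\sum_{l=1}^j\binom jl w_{il}\,\langle A[\mathbf e_i^{\otimes l}],W^{(i)}_{j-l}\rangle .
\]
Here $w_{il}$ is the $l$th Wick power of $\varepsilon_i$. The $W^{(i)}$ are the Wick products of $\varepsilon$ with its $i$th coordinate set to zero. Independence and the induction hypothesis give $\|Y-\E_iY\|_q\le C_q\|A[\mathbf e_i]\|$.

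The Doob martingale differences of $Y$ are conditional expectations of $Y-\E_iY$. The Burkholder and Minkowski inequalities then give $\|Y\|_q^2\le C_q\sum_i\|A[\mathbf e_i]\|^2=C_q\|A\|^2$.

Item 2. The Gaussian Poincar\'e inequality in $L^q$ states that $\|Y-\E Y\|_q\le C_q\|\,\|\nabla_\varepsilon Y\|\,\|_q$. By \eqref{e:ids} and H\"older's inequality, $\|Y\|_q\le C_q\|\,\|A[W_{j-1}]\|\,\|_{2q}$. Now apply the induction hypothesis in the form \eqref{e:vec}. \qed

In the next two lemmas, Assumptions \ref{a:dgp} and \ref{a:dep} hold, and $Q$ is a fixed orthogonal projection with $I_N-Q$ of rank $K$. Put $\tilde x=Qx+\zeta$ and $\tilde x^*=Qx+\zeta^*$. The conditional cumulants of $\tilde x$ are
\[
\tilde\kappa_j=Q^{\otimes j}\kappa_j+1_{\{j=2\}}I_N,
\]
and we write $\tilde W_j$ for its Wick products. For a polynomial $p$, define
\[
\bar p(F)=\E[p(\tilde x)\mid F],\qquad \mathcal D(p)=\E\Var\{p(\tilde x)\mid x,F\}=\tfrac12\|p(\tilde x)-p(\tilde x^*)\|_2^2 .
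\]

\begin{lem}\label{l:noise}
The following statements hold.
\begin{enumerate}
\item For $1\le j\le k$, $\|\kappa_j\|^2\le CN$. For $2\le j\le k$, $\|\kappa_j-Q^{\otimes j}\kappa_j\|\le C$.
\item The $\tilde W_j$ satisfy the bound of Assumption \ref{a:dep}, with constants $C_q$.
\item If $p$ has degree at most $k$, then $\bar p$ is linear and
\[
\|p(\tilde x)-\bar p(F)\|_q\le C_q\,\mathcal D(p)^{1/2}.
\]
Consequently, both $Y=p(\tilde x)$ and $Y=p(\tilde x)-p(\tilde x^*)$ satisfy $\|Y\|_q\le C_q\|Y\|_2$.
\end{enumerate}
\end{lem}

\pf Item 1. The case $j=1$ follows from Assumption \ref{a:dgp}. For $j\ge2$, \eqref{e:ids} and the Cauchy--Schwarz inequality give $|\langle\kappa_j,w\otimes A\rangle|\le R_2^2\|w\|\|A\|$. Hence $\|\kappa_j[w]\|\le R_2^2\|w\|$.

Summing the squares over an orthonormal basis of $\R^N$ gives the first claim. Summing over a basis of the range of $I_N-Q$ shows that applying $I_N-Q$ to one index of $\kappa_j$ gives norm at most $R_2^2\sqrt K$. Telescoping over the $j$ indices gives the second claim.

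Item 2. By independence, the series \eqref{e:wick} for $\tilde x$ is the product of those for $Qx$ and $\zeta$. Thus, for symmetric $A$,
\[
\langle A,\tilde W_j\rangle=\sum_{l=0}^j\binom jl\bigl\langle A[Q^{\otimes(j-l)}W_{j-l}],\,W_l(\zeta)\bigr\rangle .
\]
Condition on $x$ and apply Lemma \ref{l:examples} to $\zeta$. Then apply \eqref{e:vec} to $x$.

Item 3. Averaging $p(Qx+\zeta)$ over $\zeta$ gives a polynomial of degree at most $k$ in $x$. Since $F$ contains a constant, Assumption \ref{a:dgp} shows that $\bar p$ is linear.

Given $F=f$, expand $p=\sum_{j=0}^k\langle A_j(f),\tilde W_j\rangle$ with symmetric coefficients. Differentiating and using \eqref{e:ids} gives
\[
j!\,A_j(f)=\E[\nabla^jp(\tilde x)\mid F=f].
\]
This is again linear in $f$. Since $\E FF'=I_K$ and $\|f\|\le R$, we have $\|A_j(f)\|^2\le R^2\,\E\|A_j(F)\|^2$. Item 2 now yields
\[
\|p(\tilde x)-\bar p(F)\|_q^2\le C_q\sum_{j=1}^k\E\|A_j(F)\|^2 .
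\]
On the other hand, the Hermite expansion in $\zeta$ and Jensen's inequality give
\[
\mathcal D(p)=\sum_{j=1}^k\frac1{j!}\,\E\bigl\|\E[\nabla^jp(\tilde x)\mid x,F]\bigr\|^2\ge\sum_{j=1}^kj!\,\E\|A_j(F)\|^2 .
\]
These two displays prove the stated bound. The consequences follow from the triangle inequality, together with $|\bar p(F)|\le R\|\bar p(F)\|_2$ and $\mathcal D(p)\le\|p(\tilde x)\|_2^2$. \qed

\begin{lem}\label{l:cum}
For each $j\le k$ there is a non-random linear map $L_j$ on tensors of order $j$ such that $\|L_j\|_\op\le C$ and, for every $q$,
\[
\E\bigl[\|L_j\tilde x^{\otimes j}-\tilde\kappa_j(F)\|^q\mid F\bigr]\le C_q .
\]
\end{lem}

\pf Cumulants are polynomials in moments, and the moments are linear in $f$. The tensors $\tilde\kappa_j(f)$ therefore span a space $\mathcal V_j$ of symmetric tensors of dimension at most $K^j$. Let $P_j$ be the orthogonal projection on $\mathcal V_j$. For a tensor $A$ of order $i$, abbreviate $A(\xi)=\langle A,\xi^{\otimes i}\rangle/i!$.

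Define $\hat\kappa_j=P_jH_j$ recursively. Here $H_j$ is the symmetric tensor for which $H_j(\xi)$ is the part of degree $j$ in $\xi$ of
\begin{equation}\label{e:rec}
\exp\Bigl\{\xi'\tilde x-\sum_{i<j}\hat\kappa_i(\xi)\Bigr\}.
\end{equation}
For example, $\hat\kappa_1=P_1\tilde x$ and $\hat\kappa_2=P_2(\tilde x-\hat\kappa_1)^{\otimes2}$.

The tensor $H_j$ is a linear combination, with coefficients depending only on $j$, of symmetrized products
\[
\tilde x^{\otimes l}\otimes\hat\kappa_{i_1}\otimes\dots\otimes\hat\kappa_{i_r},\qquad l+i_1+\dots+i_r=j,\quad i_1,\dots,i_r<j.
\]
Projection and symmetrization are contractions. By induction, $\hat\kappa_j=L_j\tilde x^{\otimes j}$ with $\|L_j\|_\op\le C$.

To bound the error, condition on $F=f$ and put $\Delta_i=\tilde\kappa_i(f)-\hat\kappa_i\in\mathcal V_i$. The series \eqref{e:rec} equals
\[
\exp\Bigl\{\xi'\tilde x-\sum_{i\le j}\tilde\kappa_i(\xi)\Bigr\}\,
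\exp\Bigl\{\tilde\kappa_j(\xi)+\sum_{i<j}\Delta_i(\xi)\Bigr\}.
\]
The first factor agrees with $\sum_l\tilde W_l(\xi)$ through degree $j$. Since $P_j\tilde\kappa_j=\tilde\kappa_j$, the error $\Delta_j$ is a fixed linear combination of the terms
\[
P_j(\tilde W_l\otimes\Delta_{i_1}\otimes\dots\otimes\Delta_{i_r}),\qquad l+i_1+\dots+i_r=j,\quad i_1,\dots,i_r<j.
\]
The norm of such a term is at most
\[
\|\Delta_{i_1}\|\cdots\|\Delta_{i_r}\|\sum|\langle V,\tilde W_l\otimes V_1\otimes\dots\otimes V_r\rangle|,
\]
where $V,V_1,\dots,V_r$ run over orthonormal bases of $\mathcal V_j,\mathcal V_{i_1},\dots,\mathcal V_{i_r}$. The sum has at most $C$ terms. Each has the form $|\langle A,\tilde W_l\rangle|$ with a non-random $A$ of norm at most one. Lemma \ref{l:noise}, H\"older's inequality and induction on $j$ complete the proof. \qed

We use the following case of the main theorem of Tikhomirov (2018). Let $X$ be a centered vector in $\R^r$ with identity covariance and $\|a'X\|_6\le H\|a\|$ for all $a$. Then $2r$ independent copies satisfy
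\begin{equation}\label{e:tikh}
\Bigl\|\sum_{t\le2r}X_tX_t'\Bigr\|_\op\le C_H\Bigl(r+\max_{t\le2r}\|X_t\|^2\Bigr)
\end{equation}
with probability at least $1-1/r$, where $C_H$ depends only on $H$.

\begin{lem}\label{l:cov}
Let $v_1,\dots,v_n$ be independent copies of a vector $v\in\R^d$, and let $H\ge1$.
\begin{enumerate}
\item Let $r=\max(n,d)$. Suppose that $\|a'v\|_6\le H\|a\|$ for all $a$, and $\Prob(\|v\|^2>Hr)\le Hr^{-2}$. Then $\|\sum_tv_tv_t'\|_\op\le C_Hr$ with probability at least $1-C_H/r$.
\item Let $d=n$. Suppose that $\|a'v\|_6\le H\|a'v\|_2$ for all $a$, that $\E\|v\|^2\le H$, and that $\Prob(\|v\|^2>H)\le Hn^{-2}$. Put $V=\E vv'+I_n/n$ and $\hat V=n^{-1}\sum_tv_tv_t'+I_n/n$. Then $C_H^{-1}V\preceq\hat V\preceq C_HV$ with probability at least $1-C_H/n$.
\end{enumerate}
\end{lem}

\pf Item 1. Divide $v$ by $H$, so that $\E vv'\preceq I$, and embed it in $\R^r$. Let $X=sv+g$, where $s$ is an independent fair sign and $g\sim N(0,I_r-\E vv')$ is independent of both. Apply \eqref{e:tikh} to $2r$ copies of $X$.

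The matrix with rows $g_t$ has norm at most $C\sqrt r$, except with probability $e^{-r}$. Also $\max_t\|v_t\|^2\le Hr$, except with probability $2H/r$. The triangle inequality then bounds the norm of the matrix with rows $s_tv_t$ by $C_H\sqrt r$.

Item 2. The upper bound follows from item 1 applied to $V^{-1/2}v$. For the lower bound we use the small-ball method of Koltchinskii and Mendelson (2015). Let $\phi(z)=\min(z^2,1)$ and
\[
\mathcal A=\{a:\|a'v\|_2=1,\ \|a\|^2\le\epsilon n\}.
\]
The Paley--Zygmund inequality gives $\E\phi(a'v)\ge c_0=1/(8H^4)$ on $\mathcal A$. Since $\phi$ is $2$-Lipschitz and $\phi(0)=0$, symmetrization and contraction give
\[
\E\sup_{a\in\mathcal A}\Bigl|\frac1n\sum_t\phi(a'v_t)-\E\phi(a'v)\Bigr|\le8\sqrt{\epsilon n}\sqrt{H/n}=8\sqrt{\epsilon H}.
\]
Choose $\epsilon$ so that this equals $c_0/4$. By the bounded differences inequality, $a'\hat Va\ge c_0/2$ throughout $\mathcal A$, except with probability $e^{-c_0^2n/8}$.

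If $\|a'v\|_2=1$ and $a\notin\mathcal A$, then $a'\hat Va\ge\|a\|^2/n\ge\epsilon$. Hence $\E vv'\preceq C_H\hat V$. Since also $I_n/n\preceq\hat V$, the claim follows. \qed

\subsection{Proofs of Theoretical Results}

\noindent\textbf{Proof of Theorem \ref{t:factor}.} Note that $c\sqrt N\le n\le M$ and $\sqrt{M/n}\le C\delta_{MT}$.

\medskip\noindent\emph{Step 1: the first pass.} Let $e=x-\Phi_1F=W_1$. Since $\|e\|^2=\tr\kappa_2+\langle I_N,W_2\rangle$, Assumption \ref{a:dep} gives
\begin{equation}\label{e:norm}
\bigl\|(\|e\|^2-R_2^2N)_+\bigr\|_q\le R_q\sqrt N .
\end{equation}
Stack the observations of $B_1$ as $\mathbf X=\mathbf F\Phi_1'+\mathbf E$. By \eqref{e:norm} with $q=4$, item 1 of Lemma \ref{l:cov} applies to $e$. Together with Chebyshev's inequality, it shows that
\[
\|\mathbf E\|_\op^2\le C(n+N),\qquad \mathbf F'\mathbf F\succeq(n/2)I_K,
\]
except with probability $C/n$.

The norm $\|\mathbf XQ\|_\op$ is the $(K+1)$th singular value of $\mathbf X$, which is at most $\|\mathbf E\|_\op$. Hence $\|\mathbf F\Phi_1'Q\|_\op\le2\|\mathbf E\|_\op$, and so
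\begin{equation}\label{e:pca}
\|Q\Phi_1\|_\op^2\le C(1+N/n)\le C\sqrt N .
\end{equation}
From now on, condition on a first block that satisfies \eqref{e:pca}.

\medskip\noindent\emph{Step 2: the two sample matrices.} Put $\nu(w)=(\|w\|+\|\Phi_1'Qw\|)/\sqrt N$. We have $\tilde x=Q\Phi_1F+Qe+\zeta$. For fixed $w$, Assumption \ref{a:dep} gives $\|w'\tilde x\|_q\le C_q\sqrt N\,\nu(w)$.

By \eqref{e:norm}, its analogue for $\zeta$, and \eqref{e:pca}, both $\|\tilde x\|$ and $\|\Phi_1'Q\tilde x\|$ are at most $C\sqrt N$ plus a variable of $L^q$ norm at most $C_qN^{1/4}$. Thus, for a constant $C_0$,
\begin{equation}\label{e:kmom}
\|\Ker(w,\tilde x)\|_q\le C_q\{1+\nu(w)\}^k,\qquad \|(\nu(\tilde x)-C_0)_+\|_q\le C_qN^{-1/4}.
\end{equation}
In particular, the kernel at two independent dates has $L^q$ norm at most $C_q$.

Taking $q=12k$ and using $n\le N^k$ gives $\Prob\{\nu(\tilde x)>C_0+1\}\le Cn^{-3}$. If $\nu(w)\le C_0+1$, then $\|\psi(w)\|^2$ is an average of $n$ independent variables with bounded sixth moments. It therefore exceeds a suitable constant $H$ with probability at most $Cn^{-3}$.

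By Markov's and Chebyshev's inequalities, the second block satisfies
\[
\Prob\{\|\psi(\tilde x)\|^2>H\mid B_2\}\le n^{-2},\qquad \E[\|\psi(\tilde x)\|^2\mid B_2]\le H,
\]
except with probability $C/n$. Here conditioning on a block includes its artificial noise.

Given $B_2$, each $p_a=a'\psi$ is a polynomial of degree at most $k$. Define matrices $S$ and $D$, conditionally on $B_2$, by
\[
a'Sa=\|p_a(\tilde x)\|_2^2+\|a\|^2/n,\qquad a'Da=\mathcal D(p_a)+\|a\|^2/n .
\]
By item 3 of Lemma \ref{l:noise}, we can apply item 2 of Lemma \ref{l:cov} to $\psi(\tilde x)$ and to $\{\psi(\tilde x)-\psi(\tilde x^*)\}/\sqrt2$. Except with probability $C/n$,
\begin{equation}\label{e:equiv}
cS\preceq\hat S\preceq CS,\qquad cD\preceq\hat D\preceq CD .
\end{equation}
Let $\Omega$ be the event that \eqref{e:pca} and \eqref{e:equiv} hold. It does not depend on $\theta$.

\medskip\noindent\emph{Step 3: approximation by the reference dates.} Put
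\[
\tilde m(F)=\sum_{j=1}^k\langle\theta_j,\tilde\kappa_j(F)\rangle,\qquad p(w)=\sum_{j=1}^k\langle\theta_j,L_jw^{\otimes j}\rangle .
\]
By Lemma \ref{l:cum}, $\|p(\tilde x)-\tilde m(F)\|_2\le C\|\theta\|$. Also $p=\langle b,\varphi\rangle$ with $b_j=N^{j/4}L_j'\theta_j$, so $\|b\|^2\le C\sqrt M\|\theta\|^2$.

Let $\Sigma=\E\varphi(\tilde x)\varphi(\tilde x)'$ and $\tau=n^{-1/2}$. Define the polynomials
\[
\alpha=\langle(\Sigma+\tau I)^{-1}b,\varphi\rangle,\qquad p^\tau=\langle\Sigma(\Sigma+\tau I)^{-1}b,\varphi\rangle .
\]
Since $z/(z+\tau)^2\le1/(4\tau)$ for $z\ge0$,
\[
\|\alpha(\tilde x)\|_2^2\le\|b\|^2/(4\tau),\qquad \|p(\tilde x)-p^\tau(\tilde x)\|_2^2\le\tau\|b\|^2/4 .
\]

Take $a=n^{-1/2}(\alpha(\tilde x_i))_{i\in B_2}$. Then $\E\|a\|^2=\|\alpha(\tilde x)\|_2^2$, and
\[
p_a(w)=\frac1n\sum_{i\in B_2}\alpha(\tilde x_i)\Ker(w,\tilde x_i)
\]
is an average of independent terms with mean $p^\tau(w)$. By the Cauchy--Schwarz inequality, item 3 of Lemma \ref{l:noise} and \eqref{e:kmom},
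\[
\E\{p_a(\tilde x)-p^\tau(\tilde x)\}^2\le\frac1n\|\alpha(\tilde x_i)\|_4^2\,\|\Ker(\tilde x,\tilde x_i)\|_4^2\le\frac{C\|b\|^2}{n\tau}.
\]
Define
\[
\mathcal E=\E[\{p_a(\tilde x)-\tilde m(F)\}^2\mid B_2]+\|a\|^2/n .
\]
Combining the preceding bounds gives
\begin{equation}\label{e:approx}
\E\,\mathcal E\le C\bigl(\|\theta\|^2+\|b\|^2/\sqrt n\bigr)\le C\|\theta\|^2\delta_{MT}.
\end{equation}
A conditional variance is at most the mean squared deviation from any function of the conditioning variables. Hence $a'Da\le\mathcal E$.

\medskip\noindent\emph{Step 4: reduction to $K$ factors.} Work on $\Omega$. By item 3 of Lemma \ref{l:noise}, the subspace $\{z\in\R^n:\bar p_z=0\}$ has codimension at most $K$, and $z'Sz\le Cz'Dz$ on it. By \eqref{e:equiv} and the Courant--Fischer theorem, all eigenvalues of \eqref{e:pencil} after the $K$th are at most $C$.

Write $a=\hat A\gamma_2+z$, where $z$ lies in the span of the remaining eigenvectors. The two summands are orthogonal for both $\hat S$ and $\hat D$. Therefore
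\[
z'Sz\le Cz'\hat Sz\le Cz'\hat Dz\le Ca'\hat Da\le Ca'Da\le C\mathcal E .
\]
It follows that $\gamma_2'\hat A'\psi(\tilde x)$ approximates $\tilde m(F)$ with conditional mean squared error at most $C\mathcal E$.

\medskip\noindent\emph{Step 5: conclusion.} By item 1 of Lemma \ref{l:noise},
\[
\bigl|m_\theta(F)-\tilde m(F)-(\theta_0-\tr\theta_2)-\theta_1'UU'\kappa_1(F)\bigr|\le C\|\theta\|.
\]
Replacing $\kappa_1(F)$ by $x$ changes the last term by at most $R_2\|\theta_1\|$ in $L^2$. Take $\gamma_0=\theta_0-\tr\theta_2$, and let $\gamma$ stack $\sqrt NU'\theta_1$ and $\gamma_2$. Step 4 and \eqref{e:approx} give the main bound.

On $\Omega$ we also have
\[
\|\gamma_2\|^2\le a'\hat Sa\le Ca'Sa\le C(\|\tilde m(F)\|_2^2+\mathcal E)\le C(N\|\theta\|^2+\mathcal E).
\]
This gives the bound on $\gamma$. Finally, $\hat A'S\hat A\preceq CI_K$ on $\Omega$, and $\E\|U'x\|^2\le CN$. These give the bound on $\hat F_t$. \qed

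\noindent\textbf{Proof of Theorem \ref{t:upper}.} We use Theorem 11.3 of Gy\"orfi et al.\ (2002). For $n$ independent and identically distributed observations with responses in $[-1,1]$, it concerns least squares over a linear space of dimension $r$, truncated to $[-1,1]$. The excess risk is at most $Cr(1+\log n)/n$ plus eight times the best squared $L^2$ approximation error in that space.

Apply this conditionally on the first three blocks, with covariates $(x,F,\zeta)$ and regression function $m(F)$. The linear space is spanned by $1$ and the coordinates of $\hat F$. Outside $\Omega$, bound the loss by $4$. Theorem \ref{t:factor} gives
\[
\mathcal R(\hat y)\le C\{\delta_{MT}/\lambda+(1+\log n)/n\}.
\]
Since $\lambda\le N\le\sqrt M$, the second term is at most $Cn^{-1/2}\le C\delta_{MT}/\lambda$. The risk is also at most $4$. \qed

\noindent\textbf{Proof of Theorem \ref{t:lower}.} Use the model \eqref{e:example}, independently over dates. Let $F_t$ consist of $1$, $s_t$ and $K-2$ further independent signs. Set $y_{t+h}=\mu s_t$, where
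\[
\lambda_0=\rho^2d,\qquad \mu^2=\min\{1,\lambda_0/(2\lambda)\}.
\]
Draw $G$ with independent standard normal entries. Call $G$ \emph{good} if $\|G\|^2\ge d^k/2$ and
\[
|\langle G,w_1\otimes\dots\otimes w_k\rangle|\le C_k\sqrt d\quad\text{for all unit vectors }w_1,\dots,w_k,
\]
where $C_k$ depends only on $k$. The supremum here is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(1+4k)^{kd}$ points. A Gaussian union bound shows that, for suitable $C_k$, the tensor is good with probability tending to one.

\medskip\noindent\emph{Step 1: good tensors give processes in $\mathcal P(\lambda)$.} Every function of $s_t$ is linear in $F_t$, and the conditional mean of $x_t$ is zero. So Assumption \ref{a:dgp} holds.

The Jacobian of $x$ with respect to $(u^1,\dots,u^{k-1},e)$ has operator norm at most $1+C_k\sum_i\prod_{l\ne i}(\|u^l\|/\sqrt d)$. Lemma \ref{l:examples} gives Assumption \ref{a:dep}.

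Choose one coordinate from each of $v,u^1,\dots,u^{k-1}$. Every nonempty proper subproduct has conditional mean zero, so their joint cumulant equals their joint moment. The corresponding block of $\kappa_k$ is therefore $s\rho d^{-(k-1)/2}G$. Let $\theta_k$ equal $\mu d^{(k-1)/2}G/(\rho\|G\|^2)$ on that block, and set all other coefficients to zero. Then $m_\theta=\mu s$ and $\|\theta\|^2\le2\mu^2/\lambda_0\le1/\lambda$.

\medskip\noindent\emph{Step 2: the new sign is hard to detect.} Label the forecast date $0$. Let $P_+$ and $P_-$ be the laws of $x_0$ and the estimation sample, including its factors, given $s_0=1$ and $s_0=-1$. In both, $G$ is integrated out.

Given all the $u$'s and the signs, the $d$ coordinate series of $(v_t)_{t=0}^T$ are independent centered Gaussian vectors. Their covariance matrix is
\[
\Sigma_\pm=I+\rho^2(s_ts_r\chi_{tr})_{t,r=0}^T,\qquad \chi_{tr}=\prod_{i=1}^{k-1}\frac{(u_t^i)'u_r^i}d .
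\]
Both matrices dominate $I$. Their difference $\Delta$ satisfies $\|\Delta\|^2=8\rho^4\sum_{t=1}^T\chi_{0t}^2$, and $\E\chi_{0t}^2=d^{1-k}$.

For one coordinate series, the two Kullback--Leibler divergences sum to $\frac12\tr(\Sigma_+^{-1}\Delta\Sigma_-^{-1}\Delta)\le\frac12\|\Delta\|^2$. Consequently,
\[
\mathrm{KL}(P_+\|P_-)\le4\rho^4Td^{2-k}=4\lambda_0^2T/d^k .
\]
Revealing $G$ can only increase the divergence. Once $G$ is revealed, the hypotheses differ only in the conditional mean of $v_0$. Hence also $\mathrm{KL}(P_+\|P_-)\le2\rho^2d=2\lambda_0$.

Choose $\rho$ so that
\[
\lambda_0=\min\bigl\{d,\ \tfrac14\max(1,\sqrt{d^k/T})\bigr\}.
\]
One of the two bounds gives $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

\medskip\noindent\emph{Step 3: the risk.} We may truncate any forecast to $[-\mu,\mu]$. Its risk averaged over $G$ is at least $\mu^2\int\min(dP_+,dP_-)\ge\mu^2/2$. For large $N$, the tensors that are not good contribute at most $4\mu^2\Prob(G\text{ is not good})\le\mu^2/4$. Some good $G$ therefore has risk at least $\mu^2/4$. Since $d\ge N/(2k)$ and $\lambda\le N$, we have $\mu^2\ge c\min\{1,\delta_{MT}/\lambda\}$.

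Theorem \ref{t:upper} gives the matching upper bound when $T\ge\sqrt N$. If $k\ge3$ and $T<\sqrt N$, then $\delta_{MT}/\lambda\ge1$, and the zero forecast suffices. \qed

\noindent\textbf{Proof of Theorem \ref{t:lip}.} For the upper bound we may assume $\delta_{MT}\le N$, since the risk is at most $4$.

The vectors $\kappa(f)=(\kappa_1(f),\dots,\kappa_k(f))$ span a space of dimension at most $K^k$. Let $z(f)$ be the coordinates of $\kappa(f)/\sqrt N$ in an orthonormal basis of that space. Each coordinate is a function $m_\theta$ with $\|\theta\|^2=1/N$. By Lipschitz extension, $m=g\circ z$ for a $1$-Lipschitz function $g$ defined on the whole coordinate space.

Apply Theorem \ref{t:factor} to each coordinate. This gives a vector $\Gamma_0$ and a matrix $\Gamma$ with
\[
\E[1_\Omega\|z(F)-\Gamma_0-\Gamma\hat F\|^2]\le C\delta_{MT}/N,\qquad \E[1_\Omega\|\Gamma\|^2]\le C.
\]
Let $\epsilon=n^{-1/(4K+2)}$, and condition on the first three blocks. Let $\bar m$ be the conditional mean of $m(F)$ given the cube that contains $\hat F$. It is also the conditional mean of the target given that cube.

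Among functions of the cube, $\bar m$ is the best approximation to $m(F)$. Comparing it with the value of $g(\Gamma_0+\Gamma\,\cdot\,)$ at the center of the cube gives
\[
\E[1_\Omega\{m(F)-\bar m\}^2]\le C(\delta_{MT}/N+\epsilon^2).
\]

A cube of probability $\pi$ contains a binomial number $n_0$ of dates from $B_4$. Its contribution to $\E(\hat y-\bar m)^2$ is at most $\pi\,\E\{2/(n_0+1)\}\le2/n$. At most $C\epsilon^{-4K}$ cubes meet the ball of radius $1/\epsilon$. On $\Omega$, the other cubes contribute at most $4\epsilon^2\,\E[1_\Omega\|\hat F\|^2]\le C\epsilon^2$. The complement of $\Omega$ contributes at most $C/n$. Since $\epsilon^{-4K}/n=\epsilon^2$, the stated bound follows.

For $k\ge3$, the bound tends to zero when $T/N^{k-2}\to\infty$. Conversely, $\mathcal P(N)\subset\mathcal P_{\rm Lip}$ by the Cauchy--Schwarz inequality, so Theorem \ref{t:lower} gives necessity. \qed

\noindent\textbf{Proof of Theorem \ref{t:standard}.} Use the construction in the proof of Theorem \ref{t:lower} with $\rho=1$ and $\lambda=N$. Then $\Var m(F)=\mu^2=d/(2N)\ge1/(4k)$.

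Let $\mathcal G_\sigma$ be the Gaussian kernel and $\varphi_\sigma$ its feature map. Put $\bar\varphi=\E[s\,\varphi_\sigma(x)\mid G]$.

\medskip\noindent\emph{Step 1: the factor has a small loading in the feature space.} For two independent dates,
\[
\E\|\bar\varphi\|^2=\E[s_1s_2\,\mathcal G_\sigma(x_1,x_2)].
\]
Given the $u$'s and the signs, and with $G$ integrated out,
\[
v_1-v_2\sim N\bigl(0,(w-2s_1s_2\chi_{12})I_d\bigr),\qquad w=2+\chi_{11}+\chi_{22}.
\]
Note that $w\pm2\chi_{12}\ge2$. Let $\phi(z)=(1+z/\sigma^2)^{-d/2}$, which satisfies $|\phi'(z)|\le1/z$. Then
\[
\E\|\bar\varphi\|^2=\frac12\,\E\Bigl[\{\phi(w-2\chi_{12})-\phi(w+2\chi_{12})\}\prod_{i=1}^{k-1}\mathcal G_\sigma(u_1^i,u_2^i)\Bigr].
\]
The term in braces is at most $2|\chi_{12}|$ in absolute value. It changes sign when any one $u_2^i$ is replaced by $-u_2^i$. Averaging over these sign changes replaces the $i$th factor of the product by
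\[
Y_i=\tfrac12\{\mathcal G_\sigma(u_1^i,u_2^i)-\mathcal G_\sigma(u_1^i,-u_2^i)\}.
\]
For positive $z_1,z_2$ we have $|e^{-z_1}-e^{-z_2}|\le|\log z_1-\log z_2|$. The variables $\|u_1^i\pm u_2^i\|^2/2$ are independent chi-squared variables with $d$ degrees of freedom, and their logarithms have variance at most $C/d$. Thus $\|Y_i\|_2\le C/\sqrt d$, whatever the bandwidth. Independence over $i$ and the Cauchy--Schwarz inequality give
\[
\E\|\bar\varphi\|^2\le\prod_{i=1}^{k-1}\|Y_i\|_2\,\|(u_1^i)'u_2^i/d\|_2\le CN^{1-k}.
\]
By Markov's inequality, we can fix a good $G$ with $\|\bar\varphi\|^2\le CN^{1-k}$.

\medskip\noindent\emph{Step 2: the Gram matrix is bounded below.} In this step and the next, constants may also depend on the bound for $\sigma^2/N$. We have $\|x_t\|^2\ge\|u_t^1\|^2$, and $x_t$ has conditional mean zero. Assumption \ref{a:dep} for large $q$, \eqref{e:norm} and a union bound show that, with probability tending to one,
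\[
cN\le\|x_t\|^2\le CN,\qquad |x_t'x_r|\le N^{2/3}\quad(t\ne r),
\]
at all dates in the sample. The matrix with entries $(x_t'x_r/N)^{3k}$ then has diagonal bounded below, and its off-diagonal absolute row sums are at most $TN^{-k}\to0$. So it dominates $cI_T$.

Choose $\sigma_0^2=C_0N\ge\sigma^2$, and expand
\[
\mathcal G_{\sigma_0}(x_t,x_r)=e^{-\|x_t\|^2/(2\sigma_0^2)}\,e^{-\|x_r\|^2/(2\sigma_0^2)}\sum_{j\ge0}\frac{(x_t'x_r)^j}{j!\,\sigma_0^{2j}}.
\]
Each term defines a positive semidefinite matrix. Keeping only $j=3k$ shows that the Gram matrix at $\sigma_0$ dominates $cI_T$.

The Gram matrix $\mathbf G$ at $\sigma$ is the entrywise product of that matrix and a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $\mathbf G\succeq cI_T$ as well.

\medskip\noindent\emph{Step 3: the forecast.} Let $\alpha=(\alpha_1,\dots,\alpha_T)'$. The demeaned vector $\mathbf G\alpha$ has norm at most $\sqrt T$, by the condition on the fitted values. Since the entries of $\alpha$ sum to zero,
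\[
c\|\alpha\|^2\le\alpha'\mathbf G\alpha\le\sqrt T\|\alpha\|.
\]
Hence $\alpha'\mathbf G\alpha\le CT$. Conditionally on the sample,
\[
|\E[s\,\hat m(x)]|\le\|\bar\varphi\|\sqrt{\alpha'\mathbf G\alpha}\le C\sqrt{T/N^{k-1}}\to0 .
\]
Finally, since $s^2=1$, the Cauchy--Schwarz inequality gives
\[
\E\{\hat m(x)-\mu s\}^2\ge\{\mu-\E[s\,\hat m(x)]\}^2=(1-o(1))\mu^2 .
\]
This holds simultaneously for all standard Gaussian kernel forecasts. \qed

\end{document}
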